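# One, Three, or Infinitely Many Learners: The Limits of Closed Fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $N$ learners has error at most $\epsilon$ with probability at least $1-\delta$, where $\delta<1/2$. The events that the learners fail are independent, and their hypotheses are otherwise arbitrary. A *closed fuser* sees only their $N$ outputs at the test point. We ask for the least worst-case probability with which such a fuser, given any number of learners, has error greater than $\kappa\epsilon$.

Let $\kappa^*=2(1-\delta)/(1-2\delta)$. For deterministic fusers, and $\delta$ below a small absolute constant, the answer takes three values: $\delta$ for $1\le\kappa<2$, $3\delta^2-2\delta^3$ for $2\le\kappa\le\kappa^*$, and $0$ (as an infimum) for $\kappa>\kappa^*$. Thus, until the threshold $\kappa^*$ is crossed, no rule on any number of learners improves on the majority of three. For randomized fusers and $\delta<1/4$, the answer is $\delta$ for $1\le\kappa\le\kappa^*/2$ and $0$ beyond. We also obtain the optimal exponential rate in $N$, and voting weights that attain it, for unequal failure probabilities bounded away from zero.

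**Keywords and Phrases:** N-learners problem, closed fusion, confidence amplification, majority of three, weighted voting.

## 1. INTRODUCTION

A system designer often has to combine classifiers that were built by others. Their training samples may be confidential, and new labeled examples may be unavailable. Each classifier then comes only with a guarantee in the sense of Valiant [15]: its error is at most $\epsilon$, except with probability $\delta$. With labeled examples, the confidence can be raised by testing the classifiers [7]. Without them, the designer can only apply a rule to their outputs.

Rao, Oblow, Glover and Liepins [12] introduced this problem under the name *closed fusion* (see also [11]). Guided by the Condorcet Jury Theorem, they proposed threshold fusers to improve the confidence at the same precision $\epsilon$. The proofs of their Theorems 5 and 6 use only the individual guarantees and the independence of the failures. These assumptions do not suffice, because a majority of accurate hypotheses need not be equally accurate (Example 3.1). Some precision has to be given up, and we ask: **how much confidence can a closed fuser buy by relaxing the precision from $\epsilon$ to $\kappa\epsilon$?**

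We consider two kinds of fusers. Let $\kappa^*=2(1-\delta)/(1-2\delta)$.

(a) **Deterministic fusers:** For sufficiently small $\delta$, we solve the problem for every $\kappa\ge1$ (Theorem 4). One learner is optimal for $\kappa<2$, and the majority of three is optimal for $2\le\kappa\le\kappa^*$. Larger systems help only beyond $\kappa^*$, where they make the failure probability arbitrarily small. For every $\delta<1/2$, we prove the first and last statements, and the middle one for $2\le\kappa\le2+\delta/6$.

(b) **Randomized fusers:** For $\delta<1/4$, the confidence cannot be improved at all for $\kappa\le\kappa^*/2$, and can be brought arbitrarily close to 1 for larger $\kappa$ (Theorem 5).

In both cases we find the optimal exponential rate above the threshold (Theorem 2). Our basic model assumes that the failure events are independent, as in the proofs of [12]. The lower bounds of Theorems 1–3 hold even when the hypotheses themselves are independent.

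Several earlier results are close to ours. The majority vote is a geometric median in $L^1$, and the sufficiency of any factor above $\kappa^*$ follows from the work of Minsker [10]. Hsu and Sabato [8] show that this factor is tight for the geometric median in general metric spaces. Guo and Kong [6], extending [2], show that a truncated mean minimizes worst-case expected regret against a bounded fraction of adversarial experts. The factor $(1-\delta)/(1-2\delta)$ appears in their formula, and our randomized fuser is a weighted form of theirs. Log-odds weights are classical for independent votes [3,4].

Our contribution is a set of matching lower bounds on the failure probability that hold for all closed fusers and all $N$, including its exact value below the threshold. The majority of three consistent learners is known to have optimal sample complexity up to a constant factor [1,13]. That result uses the VC dimension and the sample size, neither of which is available here.

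Section 2 formulates the problem and reduces it to a question about weight vectors. Section 3 treats $\kappa<2$, and Section 4 treats weighted votes. The optimality of three learners is shown in Section 5. Randomized fusers below their threshold are considered in Section 6.

## 2. CLOSED FUSION PROBLEM

Let $\mu$ be a probability distribution on a domain $X$, and let $c\subseteq X$ be the target concept. We identify sets with their membership functions. Learners $L_1,\dots,L_N$ produce random hypotheses $h_1,\dots,h_N$. We call $L_i$ *bad* if $\mu(h_i\Delta c)>\epsilon$, and *good* otherwise.

Given $\delta_i\in(0,1/2)$, the system is *admissible* if the $N$ events "$L_i$ is bad" are independent and have probabilities at most $\delta_i$. It is *strongly independent* if, in addition, $h_1,\dots,h_N$ are independent.

A *closed fuser* is a function $F:\{0,1\}^N\to[0,1]$, which gives the probability of answering 1. It is *deterministic* if its values lie in $\{0,1\}$. Its error is
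$$err(F)=\int |F(h_1(x),\dots,h_N(x))-c(x)|\,d\mu(x).$$
For $\kappa\ge1$, define
$$\delta_F(\kappa)=\sup Prob[\,err(F)>\kappa\epsilon\,],$$
where the supremum is over all $\epsilon>0$, $X$, $\mu$, $c$ and admissible systems. Let $\delta^s_F(\kappa)\le\delta_F(\kappa)$ be the supremum over strongly independent systems. Both are nonincreasing in $\kappa$.

When all $\delta_i=\delta$, let $\Delta(\kappa,\delta)$ be the infimum of $\delta_F(\kappa)$ over all $N$ and all deterministic $F$. Let $\Delta_r(\kappa,\delta)$ be the infimum over all $N$ and all $F$.

For $A\subseteq[N]=\{1,\dots,N\}$, put
$$f(A)=\max\{F(1_A),\,1-F(1_{A^c})\}.$$
This is the probability of a wrong answer, for the worse of the two labels, when exactly the learners in $A$ are wrong. Note that
$$f(A)+f(A^c)\ge1. \tag{2.1}$$

Write $w(A)=\sum_{i\in A}w_i$. A *certificate* is a probability vector $w$ such that $f(A)\le\kappa w(A)$ for all $A$. A set $B\subseteq[N]$ is *safe* if some certificate vanishes on $B$. Subsets of safe sets are safe. Similar weight vectors occur in the theory of roughly weighted games [5,14].

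**Lemma 1.**

*(i) $\delta_F(\kappa)=Prob[B\text{ is unsafe}]$, where $B$ contains each $i$ independently with probability $\delta_i$.*

*(ii) If a set $B$ is unsafe, then $\delta^s_F(\kappa)\ge\prod_{i\in B}\delta_i$.*

**Proof:** Suppose a certificate $w$ vanishes on the bad learners. Integrating $f(A)\le\kappa w(A)$ over $X$ gives $err(F)\le\kappa\sum_i w_i\mu(h_i\Delta c)\le\kappa\epsilon$. This proves "$\le$" in (i).

Now let $B$ be unsafe. Consider maximizing $\sum_A m_Af(A)$ over $m_A\ge0$, subject to $\sum_{A\ni i}m_A\le1$ for $i\notin B$. The value exceeds $\kappa$. Otherwise, duality gives $u\ge0$ vanishing on $B$, with $u(A)\ge f(A)$ for all $A$ and $u([N])\le\kappa$. By (2.1) $u\ne0$, and $u/u([N])$ would be a certificate.

Fix a feasible $m$ of value greater than $\kappa$. We may take $m_B\ge2$, since $m_B$ appears in no constraint. For safe $B$, take $m_B=2$ and all other $m_A=0$.

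Let $\mu$ be uniform on $[0,1]$, let $c=[0,1/2]$, and let $\epsilon$ be so small that $\epsilon\sum_A m_A\le1/2$ for every $B$. Given $B$, choose disjoint intervals of lengths $\epsilon m_A$, each carrying a label that attains $f(A)$. Make $L_i$ wrong exactly on the intervals with $i\in A$. The set of bad learners is then $B$, and $err(F)>\kappa\epsilon$ if $B$ is unsafe. Drawing $B$ at random proves (i).

For (ii), fix $B$. Let each $L_i$ with $i\in B$ independently output the above hypothesis with probability $\delta_i$, and $c$ otherwise. The other learners always output the above hypotheses. QED

## 3. SIMPLE FUSERS

**Example 3.1.** *A majority of good learners:*

Take three regions of measure $\epsilon/2$, and let each of three learners be wrong on a different pair of regions. Every learner has error $\epsilon$ with certainty. Their majority has error $3\epsilon/2$ with certainty.

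The difficulty is not confined to the majority rule.

**Theorem 1.** *Let $F$ be deterministic.*

*(i) If $\kappa<2$, then $\delta^s_F(\kappa)\ge\min_i\delta_i$.*

*(ii) Unless $F(y)=y_i$ for some $i$ and all $y$, we have $\delta^s_F(1)=1$.*

**Proof:** A constant fuser is wrong everywhere for a suitable target, so let $F$ be nonconstant. Choose $y,y'$ that differ only in a coordinate $i$ and have $F(y)\ne F(y')$. Take regions $U,U'$ of measure $\epsilon$, with labels $1-F(y)$ and $1-F(y')$ respectively. All learners are correct elsewhere.

For $j\ne i$, let $L_j$ output $y_j$ on both regions. The labels are opposite, so its error is $\epsilon$. With probability $\delta_i$, let $L_i$ output $y_i$ on $U$ and $y'_i$ on $U'$; otherwise it outputs $c$. Then $err(F)\ge2\epsilon$ with probability at least $\delta_i$, which proves (i).

If $\delta_F^s(1)<1$, then Lemma 1(ii) with $B=\emptyset$ gives a certificate $w$ for $\kappa=1$. Choose $i$ with $w_i>0$. For $i\notin A$ we have $f(A)\le w(A)<1$, so $f(A)=0$. Thus $F$ is correct whenever $L_i$ is correct, which means that $F(y)=y_i$. QED

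## 4. FUSION BY WEIGHTED VOTES

In this section, either the fusers are deterministic and $\hat\kappa=\kappa>2$, or they may be randomized and $\hat\kappa=2\kappa>2$. Put
$$\tau=\frac{\hat\kappa-2}{2\hat\kappa-2},\qquad\text{so that}\qquad \hat\kappa=\frac{2(1-\tau)}{1-2\tau}.$$
With $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$, define
$$a_i=\max\left\{0,\ \ln\frac{1-\delta_i}{\delta_i}-\ln\frac{1-\tau}{\tau}\right\},\qquad \mathcal E=\sum_{i:\,\delta_i<\tau}D(\tau\|\delta_i).$$

If some $a_i>0$, let $s(y)=\sum a_iy_i/\sum a_i$. The *deterministic vote* answers 1 when $s(y)\ge1/2$. The *randomized vote* answers 1 with probability $(s(y)-\tau)/(1-2\tau)$, truncated to $[0,1]$.

**Theorem 2.** *In each of the two cases:*

*(i) If some $a_i>0$, the corresponding vote has $\delta_F(\kappa)\le e^{-\mathcal E}$.*

*(ii) If all $\delta_i\ge\delta_{\min}>0$, every fuser of the corresponding kind has $\delta^s_F(\kappa)\ge e^{-\mathcal E-o(N)}$. The $o(N)$ term depends only on $\kappa$ and $\delta_{\min}$.*

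*(iii) If all $\delta_i=\delta>\tau$, then $\delta^s_F(\kappa)$ is bounded below by a positive constant depending only on $\kappa$ and $\delta$.*

**Proof:** (i) Let $\beta$ be the fraction of the total weight held by bad learners. Markov's inequality gives
$$Prob[\beta>\tau]\le\prod_i(1-\delta_i+\delta_ie^{a_i})e^{-\tau a_i}=e^{-\mathcal E}.$$
Suppose $\beta\le\tau$. Let $g(x)\le1-\beta$ be the fraction of the total weight held by good learners that are wrong at $x$. Then $\int g\,d\mu\le(1-\beta)\epsilon$.

The deterministic vote errs only where $g\ge1/2-\beta$. Its error is therefore at most $(1-\beta)\epsilon/(1/2-\beta)\le\kappa\epsilon$. The randomized vote errs at $x$ with probability at most
$$\frac{\max\{0,\,g(x)-(\tau-\beta)\}}{1-2\tau}\le\frac{(1-\tau)\,g(x)}{(1-\beta)(1-2\tau)},$$
and the integral of the right side is at most $\kappa\epsilon$.

(ii) Fix $\tau'\in(\tau,1/2)$ and put $q=(1/2-\tau')/(1-\tau')$, so that $q<1/\hat\kappa$. Choose $M\in(\hat\kappa,1/q)$ and $0<\gamma<\min\{\delta_{\min},\tau'\}$. Choose $r$ so that a binomial $(r,q)$ variable exceeds $r/M$ with probability at most $\gamma$.

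For one of the two labels, $F$ errs with probability at least $1/2$ on a uniformly random input. Take $r$ regions of measure $M\epsilon/r$ with this label. The learners act independently and are correct outside these regions. With probability $\beta_i$, $L_i$ is *spoiled* and is wrong on all the regions. Otherwise it is wrong on each region independently with probability $q$. It is bad with probability at most $\beta_i+\gamma$.

Let $Q$ be the law with all $\beta_i=\tau'$. Under $Q$, the output vector on each region is uniform, since $\tau'+(1-\tau')q=1/2$. Given the set of spoiled learners, the $r$ vectors are independent and identically distributed.

By Jensen's inequality, a deterministic $F$ errs on all the regions with probability at least $2^{-r}$. For a randomized $F$, the average error over the regions has mean at least $1/2$, so it exceeds $\kappa/M$ with probability at least $1/2-\kappa/M>0$. In both cases $Q[err(F)>\kappa\epsilon]\ge b$, where $b>0$ does not depend on $N$ or $F$.

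The law $P$ with $\beta_i=\min\{\delta_i,\tau'\}-\gamma$ is admissible. Under $Q$, the variable $\ln(dQ/dP)$ is a sum of $N$ independent bounded terms, with total mean $\sum_i D(\tau'\|\beta_i)$. By Chebyshev's inequality,
$$P[err(F)>\kappa\epsilon]\ge\frac b2\exp\Big(-\sum_iD(\tau'\|\beta_i)-O(\sqrt N)\Big).$$
As $\tau'\downarrow\tau$ and $\gamma\downarrow0$, each $D(\tau'\|\beta_i)$ tends to $D(\tau\|\min\{\delta_i,\tau\})$, uniformly in $\delta_i\ge\delta_{\min}$. This proves (ii).

(iii) Choose $\tau'+\gamma\le\delta$. Then $Q$ itself is admissible. QED

The weights are the usual log-odds, reduced by a common amount that depends on the desired precision. For equal $\delta_i$, the condition $\tau>\delta$ is equivalent to $\hat\kappa>\kappa^*$. Randomization therefore halves the precision factor needed for a given exponential rate.

## 5. OPTIMALITY OF THREE LEARNERS

In this section $F$ is deterministic and all $\delta_i=\delta$. If at most one of three learners is bad, their majority errs only where one of two good learners errs. Hence
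$$\Delta(2,\delta)\le3\delta^2-2\delta^3. \tag{5.1}$$

### 5.1 STRUCTURE OF CERTIFICATES

Let $\kappa\ge2$ and $\eta=1-2/\kappa$. Represent $A\subseteq[N]$ by the vector $z\in\{-1,1\}^N$ that equals 1 exactly on $A$. By (2.1), there is a function $G:\{-1,1\}^N\to\{-1,1\}$ with $G(-z)=-G(z)$ such that $G(z)=1$ implies $f(A)=1$.

Let $W$ be the convex set of probability vectors $w$ such that $G(z)\,w\cdot z\ge-\eta$ for all $z$. Every certificate belongs to $W$. For $w,w'\in W$,
$$w\cdot z>\eta\ \Longrightarrow\ G(z)=1\ \Longrightarrow\ w'\cdot z\ge-\eta. \tag{5.2}$$

The next lemma adapts the comparison of players by exchanges from the theory of simple games [14].

**Lemma 2.** *There is a nonempty $S\subseteq[N]$ such that $G$ and $W$ are invariant under permutations of $S$, and the following hold.*

*(i) $w_j\le w_i+\eta$ for all $w\in W$, $i\in S$ and $j\notin S$.*

*(ii) Suppose some $w\in W$ vanishes on one member of $S$ when $|S|\le2$, or on two members when $|S|\ge3$. Then $W$ contains a vector whose entries are all at most $2\eta$.*

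**Proof:** Number the learners so that $i=1$ maximizes $\sum_zG(z)z_i$. Let $S$ consist of those $j$ for which exchanging coordinates 1 and $j$ preserves $G$. These exchanges generate all permutations of $S$.

Let $j\notin S$, and let $z'$ denote $z$ with coordinates 1 and $j$ exchanged. The sum of $G(z)-G(z')$ over all $z$ with $z_1=1$, $z_j=-1$ is nonnegative, and not all its terms vanish. So some such $z$ has $G(z)=1$ and $G(z')=-1$. Then $2(w_1-w_j)=w\cdot z-w\cdot z'\ge-2\eta$, and (i) follows by invariance.

In (ii), the entries of $w$ outside $S$ are at most $\eta$ by (i). This settles $|S|=1$. For the other cases, note that numbers in $[0,b]$ can be signed greedily so that their sum lies in $[-b,b]$.

If $|S|$ is 2 or 3, one member of $S$ remains, with some weight $a$. Obtain $w'\in W$ by exchanging it with a member of weight zero. Give it sign $+1$, give the other members of $S$ sign $-1$, and sign the remaining entries greedily. Then $w\cdot z\ge a-\eta$ and $w'\cdot z\le-(a-\eta)$. By (5.2), $a\le2\eta$.

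If $|S|\ge4$, average over permutations so that the $|S|-2$ remaining members have a common weight $a$. Obtain $w'$ by exchanging two of them with the two members of weight zero. Give these two pairs signs $+1$ and $-1$ respectively, and sign the rest greedily. Now (5.2) gives $2a-\max\{a,\eta\}\le\eta$, so $a\le\eta$. QED

### 5.2 PRECISION $2\epsilon$

**Theorem 3.** *Let $\delta<1/2$. A deterministic fuser with $\delta^s_F(2)<\delta$ is the simple majority of an odd number, at least three, of the learners. Every deterministic fuser has $\delta^s_F(2)\ge3\delta^2-2\delta^3$.*

**Proof:** Since $\delta>3\delta^2-2\delta^3$, we may assume that $\delta_F^s(2)<\delta$. By Lemma 1(ii), every singleton is safe. Here $\eta=0$, so Lemma 2(ii) forces $|S|\ge3$. For $i\in S$, let $w^i$ be a certificate vanishing on $i$. By Lemma 2(i), it is supported on $S\setminus\{i\}$.

Suppose $|S|$ is even, and let $z$ sum to zero on $S$. As $\pi$ runs over the permutations of $S$, the numbers $G(z)\,w^i\cdot\pi z$ are nonnegative and have average zero. So they all vanish. This makes $w^i$ constant on $S$, a contradiction. Thus $|S|=2j+1$.

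By averaging, $W$ contains the uniform vector on $S$, so $G$ is the majority on $S$. Taking $z_i=1$ shows that $w^i\cdot z\ge0$ whenever $z$ sums to zero on $S\setminus\{i\}$. Reversing the signs on $S\setminus\{i\}$ gives equality, so $w^i$ is uniform there.

If $|A\cap S|\le j$, choose $i\in S$, with $i\in A$ if possible. Then $f(A)\le2w^i(A)<1$, so $f(A)=0$. Hence $F$ is the majority on $S$.

It remains to bound the failure probability of this majority. For $j=1$, let each learner be wrong on a common region of measure $3\epsilon$ with probability $\delta$, and correct otherwise.

For $j\ge2$, take regions $U,V$ of measures $\epsilon$ and $j\epsilon/(j-1)$. Three members of $S$ are always wrong on $U$, and each is independently wrong on $V$ with probability $\delta$. Spread the errors of the other $2j-2$ members evenly, so that $j-2$ of them are wrong at each point of $U$ and $j-1$ at each point of $V$. Each of these has error $\epsilon$. When at least two of the first three are bad, the majority is wrong on $U\cup V$, whose measure exceeds $2\epsilon$. QED

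### 5.3 ARBITRARY PRECISION

**Theorem 4.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
$$\Delta(\kappa,\delta)=\begin{cases}\delta,&1\le\kappa<2,\\ 3\delta^2-2\delta^3,&2\le\kappa\le\kappa^*,\\ 0,&\kappa>\kappa^*.\end{cases}$$
*For every $\delta<1/2$, the first and last cases hold, and the middle value holds for $2\le\kappa\le2+\delta/6$.*

**Proof:** The first case follows from Theorem 1 and the fuser that copies one learner. The last follows from Theorem 2(i). By (5.1) and monotonicity, it remains to show that $\delta_F(\kappa)\ge3\delta^2-2\delta^3$ at $\kappa=2+\delta/6$ and, for small $\delta$, at $\kappa=\kappa^*$.

Suppose the hypothesis of Lemma 2(ii) fails. Then either every set meeting $S$ is unsafe, or $|S|\ge3$ and every set containing two members of $S$ is unsafe. Lemma 1 gives the bound in both cases. We may therefore fix $v\in W$ with all entries at most $2\eta$.

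If $w'\in W$ vanishes on $B$, then
$$w(B)\le3\eta+2\max_tw_t\qquad\text{for all }w\in W. \tag{5.3}$$
To see this, let $\xi$ be 1 on $B$ and $-2\eta$ elsewhere. Then $w'\cdot\xi<-\eta$, so Lemma A.1(a) gives $w(B)-2\eta\le w\cdot\xi\le\eta+2\max_t w_t$.

First let $\kappa=2+\delta/6$, so that $\eta\le\delta/12$. By (5.3), a safe set has $v(B)\le7\delta/12$. For the random set of Lemma 1, $v(B)$ has mean $\delta$ and variance at most $\delta^2/6$. By Cantelli's inequality, $B$ is safe with probability at most $24/49$. Hence $\delta_F(\kappa)>1/2>3\delta^2-2\delta^3$.

Now let $\kappa=\kappa^*$, so that $\eta=\delta/(1-\delta)$, and let $\delta$ be sufficiently small. The plan is to show that about $1/\delta$ slightly overlapping random sets cannot all be safe.

**Step 1: A scale for each weight vector.** Let $\xi$ be $-1$ at a learner $t$ and $8\eta$ elsewhere. Then $v\cdot\xi\ge6\eta-16\eta^2>5\eta$. By Lemma A.1(a), $w\cdot\xi\ge-\eta$ for every $w\in W$, and so
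$$w_t\le9\eta\qquad\text{for all }w\in W\text{ and all }t. \tag{5.4}$$

Let $\theta(w)>0$ be the largest $\theta$ for which $\{t:w_t\ge\theta\}$ has $w$-weight at least $2/3$, and call this set $H(w)$. The entries not exceeding $\theta(w)$ have total weight at least $1/3$. Applying (5.2) to the sign vector of $H(w)$ gives
$$v(H(w))\ge(1-\eta)/2. \tag{5.5}$$

**Step 2: A forbidden configuration.** Put
$$k=\lfloor1/\delta\rfloor,\qquad q=1-(k-1)\eta=\frac{1-k\delta}{1-\delta},$$
so that $0\le q<\eta$. Let $B_1,\dots,B_k$ be safe sets, with certificates $w^i$ vanishing on $B_i$. Let $m(t)$ be the number of these sets that contain $t$, and let $U=\{t:m(t)=0\}$. Define
$$\theta_i=\theta(w^i),\qquad d_i=w^i(U)-q,\qquad I=\{i:d_i\le0\},\qquad n_i=\sum_{t\in H(w^i)}\max\{0,m(t)-1\}.$$
We claim that *it is impossible to have both $|I|\ge3$ and $n_i\ge5k$ for all $i$.*

Consider a pair of distinct indices. If exactly one is in $I$, call it $i$, call the other $j$, and put $s=1/2$. Otherwise name them $i,j$ in either order and put $s=0$. Let $\alpha=w^i(B_j)$ and $\alpha'=w^j(B_i)$. Both are at most $21\eta$ by (5.3) and (5.4). Define $u$ by
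$$(1-u)(1-\alpha)=1-\eta-sq-3\theta_i. \tag{5.6}$$
Then $u=O(\eta)$, so $|u|\le1/6$.

Let $\xi$ be 1 on $B_j$, $-1$ on $B_i\setminus B_j$, $u-s$ on $U$, and $u$ elsewhere. Since $sd_i\le0$,
$$w^i\cdot\xi=\alpha+u(1-\alpha)-s(q+d_i)\ge\eta+3\theta_i.$$
The set $\Lambda=\{t\notin B_i\cup B_j:w^i_t\le\theta_i\}$ has $w^i$-weight at least $1/3-21\eta\ge54\eta$, and $|\xi_t|\le2/3$ on it. So Lemma A.1(b) gives $w^j\cdot\xi\ge-\eta$, that is,
$$(1+u)(1-\alpha')\ge1-\eta+sq+sd_j. \tag{5.7}$$

Divide (5.6) by $1-\alpha$ and (5.7) by $1-\alpha'$, and add. Since $sd_j\ge0$, we obtain
$$2\ge\frac{1-\eta-sq}{1-\alpha}+\frac{1-\eta+sq}{1-\alpha'}+sd_j-4\theta_i.$$
By convexity, $\frac1{1-x}\ge\frac1{1-\eta}+\frac{x-\eta}{(1-\eta)^2}$ for $x<1$. Therefore
$$(1-\eta-sq)(\alpha-\eta)+(1-\eta+sq)(\alpha'-\eta)+s(1-\eta)^2d_j\le4(1-\eta)^2\theta_i.$$

Put $\lambda_i=1-\eta-q/2$ for $i\in I$, and $\lambda_i=1-\eta+q/2$ for $i\notin I$. These numbers lie in $[0.9,1]$. When $s=0$, multiply the last inequality by $\lambda_i/(1-\eta)$. In all cases we then have
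$$\lambda_i(\alpha-\eta)+\lambda_j(\alpha'-\eta)+s(1-\eta)^2d_j\le4\theta_i. \tag{5.8}$$
Also, for each $i$,
$$\sum_{j\ne i}\big(w^i(B_j)-\eta\big)=\sum_tw^i_t\,m(t)-(1-q)\ge\theta_in_i-d_i.$$
Summing (5.8) over all pairs now gives
$$\sum_i\lambda_i\theta_in_i-\sum_{i\in I}\lambda_id_i+\sum_{j\notin I}\Big(\tfrac12(1-\eta)^2|I|-\lambda_j\Big)d_j\le4(k-1)\sum_i\theta_i.$$
If $|I|\ge3$, the second and third terms, taken with their signs, are nonnegative. If all $n_i\ge5k$, the first term is at least $4.5k\sum_i\theta_i$. This is a contradiction, and the claim follows.

**Step 3: Random sets.** Each learner $t$ independently chooses a *home* in $\{0,1,\dots,k\}$, where each of $1,\dots,k$ has probability $\delta$. Independently, it *visits* each $j\in[k]$ with probability $18v_t$. Let $B_j$ consist of the learners whose home is $j$ or who visit $j$. Let $C\supseteq U$ be the set of learners with home 0.

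When $B_i$ is safe, choose $w^i$ as a function of $B_i$ alone. Put $\varphi=Prob[B_1\text{ is unsafe}]$. We make three estimates.

(a) The mean of $v(C)$ is less than $\delta$, so $Prob[v(C)>1/10]\le10\delta$.

(b) Condition on all the homes and on the visits to $i$, and suppose that $B_i$ is safe and $v(C)\le1/10$. By (5.5), $v(H(w^i)\setminus C)\ge1/3$. A learner in this set has its home in $[k]\setminus\{i\}$. Each of its visits to the other $k-2$ indices adds one to $n_i$. These visits are independent, and their expected total number is at least $6(k-2)$. By Chernoff's bound, $n_i<5k$ has conditional probability $e^{-\Omega(k)}$.

(c) Given $B_i$, the learners outside $B_i$ belong to $C$ independently with probability $q$. By Lemma A.2, with probability at least $1/136$, either $B_i$ is unsafe or $w^i(C)\le q$. The number of such indices $i$ has mean at least $k/136$. So it is at least 3 with probability at least $1/136-2/k$.

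If there are three such indices and all the sets are safe, then $|I|\ge3$, and Step 2 forces some $n_i<5k$. Hence
$$\frac1{136}-\frac2k\le k\varphi+10\delta+ke^{-\Omega(k)}.$$
For small $\delta$ this gives $\varphi\ge\delta/200$.

**Step 4: Removing the visits.** The set $B_1$ contains each $t$ independently with probability $\delta+18(1-\delta)v_t$. Its likelihood ratio with respect to the random set of Lemma 1 is a product $R=\prod_tR_t$. Under the law of Lemma 1, $R_t-1$ equals $18v_t/\eta\le36$ with probability $\delta$, and $-18v_t$ otherwise. It has mean zero and variance $324v_t^2/\eta\le648v_t$. Thus
$$E[R_t^3]\le1+39\,E[(R_t-1)^2]\le1+39\cdot648\,v_t.$$
Since $\sum_t v_t=1$, $E[R^3]$ is bounded by an absolute constant. By Hölder's inequality and Lemma 1,
$$\delta/200\le\varphi\le E[R^3]^{1/3}\,\delta_F(\kappa^*)^{2/3}.$$
Hence $\delta_F(\kappa^*)\ge b\,\delta^{3/2}$ for an absolute $b>0$. This exceeds $3\delta^2$ when $\delta$ is small. QED

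**Example 5.1.** *A restriction on $\delta$ is necessary:*

Let $\delta=1/3$, so that $\kappa^*=4$. The majority of five has error at most $3\epsilon$ when at most two learners are bad. Hence $\Delta(3,1/3)\le17/81$, whereas $3\delta^2-2\delta^3=21/81$.

## 6. RANDOMIZED FUSERS

The following inequality was conjectured by Milojević and Sudakov [9], who proved it for very small $p$. It is proved in full in [16, Theorem 1.1]. We use it only in this section.

**Weighted Bernoulli Inequality.** *If $w$ is a probability vector and the $\zeta_i$ are independent Bernoulli variables with mean $p\le1/3$, then $Prob[\sum_i w_i\zeta_i\ge p]\ge p$.*

For $p<1/3$, apply this with mean $p'>p$ and let $p'\downarrow p$. This gives $Prob[\sum_i w_i\zeta_i>p]\ge p$.

**Theorem 5.** *For $0<\delta<1/4$, we have $\Delta_r(\kappa,\delta)=\delta$ if $1\le\kappa\le\kappa^*/2$, and $\Delta_r(\kappa,\delta)=0$ if $\kappa>\kappa^*/2$.*

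**Proof:** The upper bounds follow from copying one learner and from Theorem 2(i). For the lower bound, let $\kappa=\kappa^*/2$ and $p=1-1/\kappa=\delta/(1-\delta)<1/3$.

Let $w$ be a certificate, and let $B'$ be a safe set. Then $f(B')=0$, so (2.1) gives $1\le f([N]\setminus B')\le\kappa(1-w(B'))$. Hence $w(B')\le p$.

Draw $B$ as in Lemma 1, and put each learner outside $B$ into $B'$ independently with probability $p$. Then $B'$ has the same law as $B$. Given a safe $B$, choose a certificate $w$ vanishing on it. With conditional probability at least $p$ we have $w(B')>p$, in which case $B'$ is unsafe. By Lemma 1,
$$\delta_F(\kappa)\ge(1-\delta_F(\kappa))\,p.$$
Thus $\delta_F(\kappa)\ge p/(1+p)=\delta$. QED

**Example 6.1.** *Learners with 95% confidence:*

Let $\delta=0.05$. No deterministic closed fuser improves the confidence at any precision below $2\epsilon$. At precision $2\epsilon$ the best failure probability is $0.00725$, however many learners are available. Beyond $19\epsilon/9$ it can be made arbitrarily small. For randomized fusers, the best value is $0.05$ from precision $\epsilon$ up to $19\epsilon/18$, and arbitrarily small beyond.

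## 7. CONCLUSIONS

We have determined the trade-off between precision and confidence in closed fusion when the failures of the learners are independent. For sufficiently small $\delta$, a deterministic fuser should use one learner, three learners, or as many as possible, depending on the precision required. For $\delta<1/4$, a randomized fuser should use one learner or as many as possible.

Two questions remain. The constant $\delta_0$ given by our proof is extremely small, and it would be useful to find the best one; by Example 5.1 it is less than $1/3$. Also, for strongly independent systems, Theorems 1–3 give the thresholds, the exponential rates, and the exact deterministic optimum for $\kappa\le2$. We have not determined the exact optimum for such systems when $2<\kappa\le\kappa^*$.

## APPENDIX A

The first lemma extends (5.2) to fractional sign vectors, by the standard method of rounding at vertices.

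**Lemma A.1.** *Let $w,w'\in W$, $a=\max_tw_t$ and $\xi\in[-1,1]^N$. Each of the following conditions implies $w'\cdot\xi\ge-\eta$.*

*(a) $w\cdot\xi>\eta+2a$.*

*(b) $w\cdot\xi>\eta+2\theta$, and there is a set $\Lambda$ with $w(\Lambda)\ge6a$ on which $w_t\le\theta$ and $|\xi_t|\le2/3$.*

**Proof:** Consider any set of coordinates whose weights are at most $b$. On these coordinates, write $\xi$ as a convex combination of vertices of the polytope $\{y:|y_t|\le1,\ w\cdot y=w\cdot\xi\}$. Each vertex has at most one coordinate different from $\pm1$. Draw a vertex according to this combination, and round that coordinate without bias. We obtain a random sign vector $z$ with mean $\xi$ such that $|w\cdot(z-\xi)|\le2b$ always.

For (a), apply this to all the coordinates. For (b), apply it first outside $\Lambda$. The resulting discrepancy $e=\sum_{t\notin\Lambda}w_t(z_t-\xi_t)$ has mean zero and satisfies $|e|\le2a$. Then apply it on $\Lambda$ to the numbers $\xi_t-e/w(\Lambda)$, which lie in $[-1,1]$. The combined vector has mean $\xi$ and satisfies $w\cdot z\ge w\cdot\xi-2\theta$.

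In both cases $w\cdot z>\eta$ always, so $w'\cdot z\ge-\eta$ by (5.2). Taking expectations completes the proof. QED

**Lemma A.2.** *If $w$ is a probability vector and the $\zeta_t$ are independent Bernoulli variables with mean $q\le1/2$, then $Prob[\sum_tw_t\zeta_t\le q]\ge1/136$.*

**Proof:** Assume $q>0$. Set aside the $\lceil1/q\rceil$ largest weights, padding with zeros if necessary, and let $a$ be the least of them. With probability $(1-q)^{\lceil1/q\rceil}\ge1/8$, all the corresponding $\zeta_t$ vanish. Their contribution to $\sum_tw_t(\zeta_t-q)$ is then at most $-a$.

The remaining contribution $Y$ is independent of this event. It is a sum of independent centered terms bounded by $a$. Let $\sigma$ be its standard deviation; the case $\sigma=0$ is immediate. If $\sigma\le4a$, Cantelli's inequality gives $Prob[Y\le a]\ge1/17$. Otherwise the Berry–Esseen inequality gives $Prob[Y\le0]\ge1/2-a/\sigma\ge1/4$. In either case the required probability is at least $1/(8\cdot17)$. QED
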